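# Learning Smooth Boundaries by Set Cover: Rates for the Prototype Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prototype vector machine (PVM) of Bien and Tibshirani selects prototypes by covering each class with balls of a common radius. We ask whether discarding training points in this way can improve on the convergence rate of 1-NN. It can, even when the labels are noiseless. For smooth class boundaries in $\mathbf R^p$, the PVM with a fixed radius has error $O(n^{-2/(p+1)})$, which is minimax optimal, and keeps $O(n^{(p-1)/(p+1)})$ prototypes. The rate of 1-NN is $n^{-1/p}$. A radius chosen by validation gives the minimax rate for every Hölder smoothness in $(1,2]$. The two algorithms proposed for the PVM turn out to be statistically different. Randomized rounding attains the optimal rates in polynomial time. The greedy algorithm has worst-case rate $n^{-1/p}$ however its radius is chosen. We also show that constant label noise destroys the gain, and that a modified ball cost restores it up to a logarithmic factor.

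## 1 Introduction

Let $x_1,\dots,x_n\in\mathbf R^p$ be training points with labels $y_1,\dots,y_n\in\{1,\dots,L\}$. A nearest-prototype classifier stores a set $\mathcal P_l$ for each class and predicts
$$\hat c(x)=\operatorname*{argmin}_l\min_{z\in\mathcal P_l}|x-z|.$$
Storing every training point gives 1-NN. Bien and Tibshirani (2009, 2011) choose the prototypes by solving a set cover problem. On handwritten digits their method had lower test error than 1-NN while storing fewer than half of the points.

Such a gain is usually attributed to the removal of noisy points. We ask whether the PVM can learn faster than 1-NN when there is no noise to remove, and whether this depends on how the set cover problem is solved. For noiseless labels and boundaries of bounded curvature, our answers are as follows.

| Method | Order of worst-case error | Prototypes |
|---|---|---|
| 1-NN | $n^{-1/p}$ | $n$ |
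| PVM, exact solution | $n^{-2/(p+1)}$ | $O(n^{(p-1)/(p+1)})$ |
| PVM, randomized rounding | $n^{-2/(p+1)}$ | $O(n^{(p-1)/(p+1)})$ |
| PVM, greedy, best radius | $n^{-1/p}$ | |
| Best possible classifier | $n^{-2/(p+1)}$ | |

Section 2 gives the rate of the exact solution, and Section 3 compares the two algorithms. Section 4 treats the choice of radius and noisy labels. Section 5 discusses related work, and Section 6 describes the example behind the negative results. Proofs are in the Appendix.

### 1.1 The PVM integer program

Let $B_\epsilon(z)$ be the open Euclidean ball of radius $\epsilon$ about $z$. Write $N(S)$ for the number of training points in $S$, and $N_l(S)$ for the number with label $l$. A *candidate* is a pair $(z,l)$ of a training point and a class. Given $\lambda\ge0$, it has
$$\operatorname{cost}(z,l)=\lambda+N(B_\epsilon(z))-N_l(B_\epsilon(z)).\tag{1}$$
Give each candidate a weight $\alpha_l(z)$, and define the *coverage* $\operatorname{cov}_l(x)=\sum_{z:\,x\in B_\epsilon(z)}\alpha_l(z)$. With its slack variables eliminated, the PVM minimizes
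$$F(\alpha)=\sum_{z,l}\operatorname{cost}(z,l)\,\alpha_l(z)+\sum_{i=1}^n\big(1-\operatorname{cov}_{y_i}(x_i)\big)_+\tag{2}$$
over $\alpha_l(z)\in\{0,1\}$, and sets $\mathcal P_l=\{z:\alpha_l(z)=1\}$. The default is $\lambda=1/n$. If no prototype is selected, we let $\hat c\equiv1$.

## 2 The error of the prototype vector machine

A large ball that nearly touches a smooth boundary locates it very precisely. The reason is that a cap of height $h$ in a ball of radius $\epsilon$ has width about $\sqrt{\epsilon h}$, so it holds about $n\epsilon^{(p-1)/2}h^{(p+1)/2}$ training points. For fixed $\epsilon$, the objective (2) therefore notices a displacement of order $n^{-2/(p+1)}$. This is much smaller than the spacing $n^{-1/p}$ of the data.

### 2.1 Smooth boundaries

Fix $p\ge2$, $\gamma\in(1,2]$ and positive constants $a,A,r,M$. The training pairs are independent copies of $(X,Y)$. The law $\mu$ of $X$ has a density between $a$ and $A$ on $\Omega=[0,1]^p$.

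The boundary $\Gamma$ is a nonempty compact $C^1$ hypersurface without boundary, with unit normal field $\nu$. The set $\Omega\setminus\Gamma$ is partitioned into relatively open regions $G_1,\dots,G_L$, and $g(x)=l$ on $G_l$. The *depth* of a point is its distance from $\Gamma$. We assume:

- **(S1)** $|\nu(w)-\nu(w')|\le M|w-w'|^{\gamma-1}$ for $w,w'\in\Gamma$.
- **(S2)** For $w\in\Gamma$, the ball $B_r(w)$ lies in $\Omega$ and meets exactly two regions, $G_+$ and $G_-$. A point $x$ of this ball lies in $G_\pm$ whenever $\pm\langle x-w,\nu(w)\rangle>M|x-w|^\gamma$.
- **(S3)** For $t\le r$, the points of depth at most $t$ have volume at most $Mt$.

These hold for some $r$ and $M$ whenever $\Gamma$ is of class $C^{1,\gamma-1}$, lies in the interior of $\Omega$, and has different classes on its two sides. Bounded curvature is the case $\gamma=2$.

The labels satisfy $P(Y\ne g(X)\mid X)\le q<1/2$. We measure error by $\operatorname{Err}(\hat c)=\mu\{\hat c\ne g\}$. This bounds the excess risk, and equals the test error when $q=0$.

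### 2.2 The rate

**Theorem 1.** *There are $c_*,c,C>0$, depending only on $p,a,A,r,M$, with the following property. Suppose $0<h\le\epsilon\le r/20$ and*
$$\epsilon^\gamma\le c_*h^{2-\gamma},\tag{3}$$
$$1+\lambda+qn\epsilon^p\le c_*\,n\epsilon^{(p-1)/2}h^{(p+1)/2}.\tag{4}$$
*Then any solution of the PVM integer program satisfies*
$$E\operatorname{Err}(\hat c)\le C\Big(h+\epsilon^{-p}e^{-c(\epsilon/h)^{1/4}}\Big).\tag{5}$$
*If also $q=0$ and $0<\lambda\le1$, then*
$$E\sum_l|\mathcal P_l|\le C(nh+\epsilon^{-p}).\tag{6}$$

Condition (3) says that a cap of height $h$ fits the boundary. Condition (4) says that the points in such a cap can pay for a ball. To balance them, take
$$\epsilon=\epsilon_1n^{-(2-\gamma)/(p-1+\gamma)},\qquad h=h_1n^{-\gamma/(p-1+\gamma)},\tag{7}$$
with $\epsilon_1$ a small constant and then $h_1$ a large one. Since $\gamma>1$, the ratio $\epsilon/h$ grows as a power of $n$, and the second term of (5) is negligible.

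**Corollary 2.** *Let $q=0$, $0<\lambda\le1$, and $\epsilon$ be as in (7). Then $E\operatorname{Err}(\hat c)=O(n^{-\gamma/(p-1+\gamma)})$. If $\gamma\ge1+1/p$, the expected number of prototypes is $O(n^{(p-1)/(p-1+\gamma)})$.*

The error is optimal, and the number of prototypes is optimal up to a logarithm.

**Proposition 3.** *Let $q=0$, with $r$ small enough and $M$ large enough. Every classifier has worst-case expected error at least $cn^{-\gamma/(p-1+\gamma)}$. A nearest-prototype rule attaining this rate needs, in the worst case, at least $cn^{(p-1)/(p-1+\gamma)}/\log n$ prototypes in expectation, even if it may place them anywhere in $\mathbf R^p$.*

The first assertion is classical (Korostelev and Tsybakov, 1993).

## 3 Approximating the solution: two approaches

Bien and Tibshirani give two algorithms for (2), and prefer the greedy one for its speed.

### 3.1 Rounding the linear program

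The first algorithm minimizes (2) over $\alpha_l(z)\in[0,1]$, which is a linear program (LP). It then puts each $z$ into $\mathcal P_l$ independently with probability $\alpha_l(z)$. Their guarantee is that this increases the expected objective by at most $n/e$. That bound allows a constant fraction of the data to be uncovered, so it gives no rate. Nevertheless, the rate survives.

**Theorem 4.** *Theorem 1 and Corollary 2 hold for the classifier obtained by one randomized rounding of any optimal solution of the LP.*

The LP has to cover points very close to $\Gamma$ without letting its balls cross far over $\Gamma$. This forces it to cover deeper points many times. A point of depth $t\le\epsilon$ typically has coverage at least $c(t/h)^{1/4}$, so rounding rarely uncovers it. Holes far from $\Gamma$ are harmless, because the nearest prototype there still has the right class.

Keeping the best of $B$ roundings, as in the original algorithm, multiplies the bounds by at most $B$.

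### 3.2 The greedy algorithm

The second algorithm starts with no prototypes. The *gain* of $(z,l)$ is the number of label-$l$ points in $B_\epsilon(z)$ not yet covered by class $l$, minus $\operatorname{cost}(z,l)$. A candidate of largest gain is added until no gain is positive.

**Theorem 5.** *For each $p\ge2$ there is a two-class distribution with $q=0$ and a spherical boundary, and a constant $c>0$, such that the following holds. For $0<\lambda<1$ and all large $n$, with probability at least $3/4$, the greedy classifiers satisfy*
$$\inf_{\epsilon>0}\operatorname{Err}(\hat c_\epsilon)\ge cn^{-1/p}.\tag{8}$$

The infimum covers every data-dependent choice of radius. It also covers 1-NN, which is the case of very small $\epsilon$. Conversely, 1-NN errs at a point $x$ of depth $t$ only if $B_t(x)$ contains no training point, so its expected error is $O(n^{-1/p})$ by (S3). The best-tuned greedy algorithm thus has exactly the worst-case rate of 1-NN.

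## 4 Further considerations

### 4.1 Choosing the radius

Let $q=0$. Fit the PVM or its rounded LP on half of the data for $\epsilon=2^{-j}$, $1\le j\le\log_2n$. Keep the fit with the fewest errors on the other half. By the multiplicative Chernoff bound and a union bound, its expected error is at most
$$C\min_jE\operatorname{Err}(\hat c_{2^{-j}})+C(\log\log n)/n.$$
One of these radii is within a factor of two of (7). The minimax rate is therefore attained without knowledge of $\gamma$ or the other constants.

### 4.2 Noisy labels

Theorem 1 tolerates vanishing noise. Let $\gamma=2$, $\lambda\le1$ and $q=n^{-\sigma}$ with $0<\sigma\le1$. Taking $\epsilon\asymp(nq)^{-1/p}$ and $h\asymp\epsilon q^{2/(p+1)}$ gives error
$$O\big(n^{-1/p}q^{(p-1)/(p(p+1))}\big).$$
Constant noise is different. The cost (1) charges a mislabeled point once for every ball that contains it, so many overlapping balls become too expensive.

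**Theorem 6.** *For each $p\ge2$ and each sufficiently small constant $q>0$, there is a distribution with a spherical boundary and noise level $q$ on which the conclusion of Theorem 5 holds for exact solutions of the integer program.*

The remedy is to charge a ball only for its worst cap. Fix $W\ge4/(1-2q)$, and let
$$\operatorname{cost}^*(z,l)=\lambda+W\max_H\big\{N(B_\epsilon(z)\cap H)-2N_l(B_\epsilon(z)\cap H)\big\},\tag{9}$$
where $H$ ranges over open half-spaces. For fixed $p$ this is computable in polynomial time, and (2) is still a prize-collecting set cover problem.

**Theorem 7.** *With the cost (9) and any fixed $q<1/2$, the bound (5) holds for the integer program and for the rounded LP when (4) is replaced by*
$$1+\lambda+\log n\le c_*\,n\epsilon^{(p-1)/2}h^{(p+1)/2}.$$
*The constants now depend also on $q$ and $W$. In particular, for $\lambda\le1$, using $n/\log n$ in place of $n$ in (7) gives error $O((\log n/n)^{\gamma/(p-1+\gamma)})$.*

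## 5 Related work

Prototype selection goes back to Hart (1968). Gottlieb, Kontorovich and Nisnevitch (2014) give compression guarantees in terms of the margin of the sample. Györfi and Weiss (2021) and Kerem and Weiss (2023) show that prototype rules can match or nearly match the rate of $k$-NN while storing a vanishing fraction of the data. They assume continuous class probabilities and margin conditions, so their model differs from ours, and their error rates do not exploit smoothness of the boundary. Classifiers based on covering by balls also appear in Marchand and Shawe-Taylor (2002) and Cannon and Cowen (2004). We know of no published convergence rate for the PVM.

Minimax rates for smooth boundaries are due to Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995, 1999). The idea that large balls can attain them comes from set estimation. Walther (1997) uses balls centered at data points to estimate level sets at near-minimax rates. Rodríguez-Casal (2007) treats the $r$-convex hull. Arias-Castro, Pateiro-López and Rodríguez-Casal (2016, Theorem 3) bound the expected error of that hull, at radius $\epsilon$, by $O(\epsilon^{-(p-1)/(p+1)}n^{-2/(p+1)})$. We take the scaling of caps from this literature, where it goes back to Rényi and Sulanke (1964).

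Those estimators are explicit geometric constructions. The PVM is defined by a global optimization that may cover wrong points and leave right ones uncovered. What is new here is the exchange argument that controls all its optimal solutions, the multiple coverage that makes rounding safe, and the lower bounds of Theorems 5 and 6. The proof of Theorem 5 uses the familiar geometric progress of greedy set cover (Johnson, 1974).

## 6 An example

Theorems 5 and 6 use the same example. Let $o$ be the center of $\Omega$ and $D=B_{1/100}(o)$. Class 2 occupies $D$, and class 1 lies outside it. The density is a constant $f_1\in[1,2]$ outside $D$ and $\rho f_1$ inside, where $\rho$ is small. Labels are flipped independently with probability $q=0$ for Theorem 5, and $q=\rho$ for Theorem 6.

A class-1 ball pays little for entering $D$. In a neighborhood of diameter about $\epsilon$, the greedy algorithm therefore covers all but a fraction $\theta^2$ of class 1 with $O(\log(1/\theta))$ balls. If every ball entered $D$ by at most $\theta\epsilon$, this would take at least $c\theta^{-1/2}$ balls. Hence some ball enters $D$ by a fixed fraction of its radius, and the decision boundary moves with it.

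## 7 Discussion

For smooth boundaries the radius of the PVM acts as a bound on curvature, and it need not shrink with $n$. Prototypes that stand a distance $\epsilon$ back from the boundary locate it better than the training points next to it. The integer program and its rounded relaxation find such prototypes, while the greedy algorithm can fail to.

The results concern fixed dimension, and the constants deteriorate with $p$. We do not claim that they explain the gain observed on the digits. The model excludes junctions of three classes. Theorems 5 and 6 use a jump in the density, and we have not proved them for the uniform density. We also give no bound on the number of prototypes under the cost (9).

## References

Arias-Castro, E., Pateiro-López, B. and Rodríguez-Casal, A. (2016). Minimax estimation of the volume of a set with smooth boundary. arXiv:1605.01333.

Bien, J. and Tibshirani, R. (2009). Classification by set cover: the prototype vector machine. arXiv:0908.2284.

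Bien, J. and Tibshirani, R. (2011). Prototype selection for interpretable classification. *Ann. Appl. Stat.* 5.

Cannon, A. and Cowen, L. (2004). Approximation algorithms for the class cover problem. *Ann. Math. Artif. Intell.* 40.

Gottlieb, L.-A., Kontorovich, A. and Nisnevitch, P. (2014). Near-optimal sample compression for nearest neighbors. arXiv:1404.3368.

Györfi, L. and Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR* 22.

Hart, P. (1968). The condensed nearest neighbor rule. *IEEE Trans. Inform. Theory* 14.

Johnson, D. (1974). Approximation algorithms for combinatorial problems. *J. Comput. System Sci.* 9.

Kerem, O. and Weiss, R. (2023). On error and compression rates for prototype rules. *AAAI*; arXiv:2206.08014.

Kneser, M. (1951). Über den Rand von Parallelkörpern. *Math. Nachr.* 5.

Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction*. Springer.

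Mammen, E. and Tsybakov, A. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* 23.

Mammen, E. and Tsybakov, A. (1999). Smooth discrimination analysis. *Ann. Statist.* 27.

Marchand, M. and Shawe-Taylor, J. (2002). The set covering machine. *JMLR* 3.

Rényi, A. and Sulanke, R. (1964). Über die konvexe Hülle von $n$ zufällig gewählten Punkten II. *Z. Wahrsch. Verw. Gebiete* 3.

Rodríguez-Casal, A. (2007). Set estimation under convexity type assumptions. *Ann. Inst. H. Poincaré Probab. Statist.* 43.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Walther, G. (1997). Granulometric smoothing. *Ann. Statist.* 25.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

## Appendix A. The error bound

We prove (5) for Theorems 1, 4 and 7 together. Let $\alpha$ be optimal for either the integer program or the LP. Rounding leaves an integral solution unchanged, so we may round in both cases. A candidate is *active* if its weight is positive.

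Four constants are chosen in the order $\delta,K,\kappa_0,c_*$. Each depends only on the model constants and on those before it.

### A.1 Coordinates

Rescale so that $\epsilon=1$. In terms of the original $\epsilon$, put
$$m=n\epsilon^p,\qquad\bar h=h/\epsilon,\qquad V(s)=ms^{(p+1)/2},\qquad\omega=M\sqrt{c_*}.$$
Then $am|S|\le EN(S)\le Am|S|$ for $S\subset\Omega$, and $V(\bar h)\ge1$. We will have $\delta\le1/2$ and $\omega\le\delta/500$.

The *frame* at $w\in\Gamma$ has origin $w$ and coordinates $x=(v,\zeta)$, where $\zeta$ is the height along $\nu(w)$. We may reverse the field $\nu$ when convenient.

After rescaling, the constant in (S1) and (S2) is $M\epsilon^{\gamma-1}$. By (3) this is at most $\omega\bar h^{1-\gamma/2}$. Hence, for $|x|<20$,
$$x\in G_\pm\quad\text{if}\quad\pm\zeta>\omega(\bar h+|x|^2),\tag{10}$$
and
$$|\nu(w)-\nu(w')|\le\omega\max\big(\sqrt{\bar h},\,|w-w'|\big).\tag{11}$$

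The unit ball centered at $(u,b-1)$ has *top* $(u,b)$. It contains $x=(v,\zeta)$ exactly when
$$|v-u|^2<\psi(b-\zeta),\qquad\psi(\tau)=\tau(2-\tau).\tag{12}$$
On $[0,2]$ the function $\psi$ is 2-Lipschitz, and $\min(\tau,2-\tau)\le\psi(\tau)\le2\tau$. Points of the ball satisfy $|x-(u,b)|^2<2(b-\zeta)$, so
$$|x|^2<2(|u|^2+b^2)+4(b-\zeta).\tag{13}$$
By (10) and (13), such a ball inside $B_{20}(w)$ lies in $G_-$ if
$$-b\ge\omega(\bar h+2|u|^2+2b^2).\tag{14}$$

A *cylinder* is the product of a horizontal disc and an interval of heights. For $s\in[\bar h,1]$, define the cylinders
$$S_s=\{|v|\le\sqrt s/10,\ |\zeta+s|\le s/10\},$$
$$T_s=\{|v|\le\sqrt s/10,\ -s/2\le\zeta+1\le-s/4\}.$$
By (12) and (14),
$$z\in T_s\ \Longrightarrow\ S_s\subset B_1(z)\subset G_-.\tag{15}$$

### A.2 Properties of the costs

Call the sample *$\kappa$-clean at $\xi$* if the following hold for each class $l$, and for all candidate balls and cylinders inside $B_{20}(\xi)$.

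- **(C1)** If $B_1(z)\subset G_l$, then $\operatorname{cost}(z,l)\le\kappa$.
- **(C2)** If $H$ is an open half-space and $U=B_1(z)\cap H$ misses $G_l$, then $\operatorname{cost}(z,l)\ge N_l(U)+N(U)-\kappa$.
- **(C3)** If a cylinder $S$ lies in $G_l$, then $N_l(S)\ge N(S)/2-\kappa$.

**Claim 1.** *Fix $\kappa_0>0$ and let $c_*$ be small enough. For $\xi\in\Omega$ and $s\in[\bar h,1]$, the sample is $\kappa_0V(s)$-clean at $\xi$ with probability at least $1-Ce^{-cV(s)}$.*

*Proof.* Put $\kappa=\kappa_0V(s)$, so that $\lambda\le\kappa/2$. Let $Z(S)$ count the points of $S$ with $y_i\ne g(x_i)$.

For the cost (1), all three properties hold if $Z(B_{20}(\xi))\le\kappa/4$. For (C2), use $\operatorname{cost}(z,l)\ge N(U)-N_l(U)$ and $N_l(U)\le Z(U)$. The count $Z(B_{20}(\xi))$ is binomial, with mean at most $Cqm\le\kappa/8$ by (4). The Chernoff bound applies.

For the cost (9), put $q_1=q/2+1/4$ and condition on the locations. For each set $S$, Hoeffding's inequality gives
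$$Z(S)\le q_1N(S)+\kappa/(4W)\tag{16}$$
with probability at least $1-e^{-c\kappa}$. Caps and cylinders have finite VC dimension, so they cut out at most $n^C$ subsets of the sample. Since $\kappa\ge(\kappa_0/c_*)\log n$, inequality (16) holds for all of them with the required probability. It gives (C1) and (C3) because $q_1<1/2$. It gives (C2) because $W(1-2q_1)\ge2$, so that $\operatorname{cost}^*(z,l)\ge2N(U)-\kappa/2$. ∎

### A.3 Optimal solutions near the boundary

**Claim 2.** *For $w\in\Gamma$ and $s\in[\bar h,1]$ there is an event $\mathcal E(w,s)$, of probability at least $1-Ce^{-cV(s)}$, on which the following hold for every optimal $\alpha$ and both orientations of the frame at $w$. Let $l$ be the class of the lower region.*

*(a) An active class-$l$ candidate with $|z|\le3$ and top $(u,b)$ has $b\le(s+|u|^2)/8$.*

*(b) Every active candidate with $|z|\le3$ belongs to one of the two classes that meet at $w$.*

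*(c) The class-$l$ candidates with $|u|\le4\sqrt s$ and $|b|\le2s$ have total weight at least one.*

*Proof.* Put $\kappa=\kappa_0V(s)$ and
$$Q_b=\{|v|\le8\sqrt b,\ \operatorname{dist}(\zeta,\{-1,0,1\})\le2b\}.$$
For each power of two $b\in[s/8,4]$, tile space by congruent boxes of horizontal diameter $\delta\sqrt b/400$ and height $\delta b/400$, with cubical bases. Let $\mathcal E(w,s)$ be the event that the sample is $\kappa$-clean at $w$, and that every box meeting $Q_b$ holds between half and twice its expected number of points. Boundedly many boxes meet each $Q_b$, and each fails with probability at most $2e^{-cV(b)}$. Summing over $b$ and using Claim 1 gives the probability bound.

Now take any $b\in[s/8,4]$ and any cylinder $S\subset Q_b$ of radius at least $\delta\sqrt b/100$ and half-height at least $\delta b/100$. Use the tiling for the power of two in $[b,2b)$. The boxes inside $S$ cover the concentric half-size cylinder. The boxes meeting $S$ lie in the double-size cylinder. So on $\mathcal E(w,s)$,
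$$2^{-p-1}am|S|\le N(S)\le2^{p+1}Am|S|.\tag{17}$$

*Part (a).* Suppose an active $(z,l)$ has $|z|\le3$ and $b>(s+|u|^2)/8$. Then $b\le4$, $\bar h\le s<8b$ and $|u|^2<8b$. Cut $B_1(z)$ into
$$U^+=B_1(z)\cap\{\zeta>\delta b\},\quad U^0=B_1(z)\cap\{|\zeta|\le\delta b\},\quad U^-=B_1(z)\cap\{\zeta<-\delta b\}.$$

On $U^+$, (13) gives $\bar h+|x|^2\le36b$, so $U^+$ misses $G_l$ by (10). By (12), $U^+$ contains the cylinder $\{|v-u|\le\sqrt b/3,\ 3b/4\le\zeta\le7b/8\}$. Also $U^0$ lies in $\{|v-u|\le2\sqrt b,\ |\zeta|\le\delta b\}$. Thus (17) gives
$$N(U^+)\ge c_1V(b),\qquad N(U^0)\le C_1\delta V(b),$$
where $c_1,C_1$ depend only on $p,a,A$. Fix $\delta=\min(1/2,\,c_1/(2C_1))$.

We next cover $U^-$ by boundedly many cheap balls. Cover the disc $\{|v-u|\le3\sqrt b\}$ by $K=K(p,\delta)$ discs of radius $\sqrt{\delta b}/4$ centered in it. Over each, take the cylinder with heights in $[-1-\delta b/2,\,-1-\delta b/4]$. By (17) it contains a training point $z_k$.

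The resulting balls have tops $(u_k,b_k)$ with $|u_k|\le7\sqrt b$ and $-\delta b/2\le b_k\le-\delta b/4$. Since $108\,\omega b\le\delta b/4$, they lie in $G_l$ by (14). Each therefore costs at most $\kappa$.

To see that they cover $U^-$, take $(v,\zeta)\in U^-$ and put $\varrho=\min_k\sqrt{\psi(b_k-\zeta)}$. We have $\delta b/2<b_k-\zeta<2-b$, so $\varrho\ge\sqrt{\delta b/2}$. Since $|b-b_k|\le2b$ and $\psi$ is 2-Lipschitz,
$$|v-u|<\sqrt{\psi(b-\zeta)}\le\varrho+2\sqrt b.$$
So $v$ is within $(\varrho-\sqrt b)_+$ of the large disc. Some $u_k$ then satisfies
$$|v-u_k|\le(\varrho-\sqrt b)_++\sqrt{\delta b}/2<\varrho,$$
and $(v,\zeta)\in B_1(z_k)$.

Let $\tau=\alpha_l(z)>0$. Set this weight to zero, and add $\tau$ to the weight of each distinct $(z_k,l)$, truncating at one. This is feasible in both programs, and no point of $U^-$ has its penalty increased. By (C2), the change in $F$ is at most $\tau$ times
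$$-\operatorname{cost}(z,l)+N_l(U^+)+N(U^0)+K\kappa\ \le\ -\tfrac12c_1V(s/8)+(K+1)\kappa.$$
This is negative for small $\kappa_0$, contradicting optimality.

*Part (b).* For any other class $k$, the ball $B=B_1(z)$ misses $G_k$. It contains a cylinder of radius and half-height $1/2$, so $N(B)\ge cm>\kappa$ by (17). By (C2), deleting the candidate changes $F$ by at most its weight times $\kappa-N(B)<0$.

*Part (c).* By (17), $T_s$ contains a training point $z$. By (15) and (C1), its ball contains $S_s$ and costs at most $\kappa$. By (17) and (C3), $N_l(S_s)>\kappa$ for small $\kappa_0$.

If every label-$l$ point of $S_s$ had coverage below one, we could decrease $F$ by raising $\alpha_l(z)$, slightly in the LP and from zero to one in the integer program. So some $(v,\zeta)\in S_s$ has class-$l$ coverage at least one.

An active class-$l$ ball containing this point has its center within distance 3 of $w$, and has $b>-1.1s$. By (12) and (a),
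$$|u|^2\le2|v-u|^2+2|v|^2\le4(b+1.1s)+s/50\le\tfrac12|u|^2+5s.$$
Thus $|u|^2\le10s$, and (a) gives $b\le2s$. ∎

### A.4 Rounding

**Claim 3.** *Let $x=(0,-t)$ in the frame at $w$, with $10^4\bar h\le t\le1$, and let $l$ be the lower class. The probability that no class-$l$ prototype covers $x$ is at most $C\exp(-c(t/\bar h)^{1/4})$.*

*Proof.* Put $s=\sqrt{t\bar h}\in[\bar h,t/100]$ and $J=\lceil\sqrt{t/s}/200\rceil$. Choose $J$ horizontal vectors $v_j$ with $|v_j|\le\sqrt t/10$, spaced $20\sqrt s$ apart along a line.

By (10), the points $(v_j,\pm2\omega t)$ lie in different regions. The segment between them therefore contains some $w_j\in\Gamma$, and $|w_j|\le\sqrt t/9$. Write $\nu_j=\nu(w_j)$. By (11), $|\nu_j-\nu(w)|\le\omega\sqrt t$.

In the frame at $w_j$, the height of $x$ is within $4\omega t$ of $-t$. Its horizontal part has length at most
$$|x-(w_j-t\nu_j)|\le|w_j|+t|\nu_j-\nu(w)|\le\sqrt t/5.$$
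By (10), $x$ lies in the lower region of this frame too, so that region is $G_l$.

Suppose all the events $\mathcal E(w_j,s)$ occur. Claim 2(c) gives, for each $j$, a family of class-$l$ candidates of total weight at least one. Each of them covers $x$. Indeed, in the frame at $w_j$ we have $b-\zeta\in[t/2,3t/2]$, so
$$|v-u|^2\le(\sqrt t/5+4\sqrt s)^2<t/2\le\psi(b-\zeta).$$

The families are disjoint. The centers in the $j$th family lie within $5\sqrt s$ of $w_j-\nu_j$, and by (11) these points are at least $(1-\omega)20\sqrt s$ apart. Hence $\operatorname{cov}_l(x)\ge J$, and rounding leaves $x$ uncovered with probability at most $e^{-J}$.

The total failure probability is at most $e^{-J}+CJe^{-cV(s)}$. Finally, $\sqrt{t/s}=(t/\bar h)^{1/4}$ and $V(s)\ge(t/\bar h)^{3/4}$. ∎

**Claim 4.** *With probability at least $1-C\epsilon^{-p}e^{-cm}$, every active candidate $(z,k)$ has $z\in G_k$.*

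*Proof.* Partition $\Omega$ into $O(\epsilon^{-p})$ cubes of diameter between $1/4$ and $1/2$. In each cube that meets $\Gamma$, pick one $w\in\Gamma$. With the stated probability, every cube holds at least $cm>\kappa_0m$ points, the sample is $\kappa_0m$-clean at every cube center, and all the events $\mathcal E(w,1)$ occur.

If $z$ has depth at least one and $z\notin G_k$, then $B_1(z)$ misses $G_k$ and contains a cube. By (C2), deleting $(z,k)$ would decrease $F$.

If $z$ has depth below one, then $|z-w|<2$ for a chosen $w$. By Claim 2(b) we may orient the frame so that $k$ is the lower class. By Claim 2(a), the height of $z$ is at most $5/8-1$. So $z\in G_k$ by (10). ∎

*Proof of (5).* Let $x\in G_l$ have depth $t$. In a suitably oriented frame at its nearest boundary point $w$, we have $x=(0,-t)$. We may assume $10^4\bar h\le1$, since otherwise (5) is trivial for large $C$.

First let $10^4\bar h\le t\le1$. On $\mathcal E(w,t)$, an active candidate of another class with $|z|\le3$ belongs to the upper class. It has $z=(u,1-b)$ with $b\le(t+|u|^2)/8$, and so
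$$|x-z|^2\ge|u|^2+1+2(t-b)>1.$$
Thus no other class covers $x$. With Claim 3,
$$P(\hat c(x)\ne l)\le C\exp(-c(t/\bar h)^{1/4}).$$
Summing over dyadic ranges of depth and using (S3), all points with $t\le1$ contribute at most $Ch$ to the expected error.

Now let $t>1$. If a class-$l$ prototype covers $(0,-1)$, its distance from $x$ is less than $t$. On the event of Claim 4, all prototypes of other classes lie outside $G_l$, at distance at least $t$ from $x$. Claims 3 and 4, with $m\ge\bar h^{-3/2}$, therefore give
$$P(\hat c(x)\ne l)\le C\epsilon^{-p}\exp(-c\bar h^{-1/4}).\qquad∎$$

## Appendix B. The number of prototypes

Let $q=0$ and $0<\lambda\le1$. Call a candidate *pure* if its ball contains only points of its class.

**Claim 5.** *If a set $\mathcal R$ of pure candidates leaves $k$ training points uncovered, then every optimal $\alpha$ has total weight at most $2(|\mathcal R|+k)$.*

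*Proof.* An impure candidate costs at least one, so the impure weight is at most $F(\alpha)\le|\mathcal R|+k$.

For each of the $k$ points that lies in some pure candidate's ball, add one such candidate to $\mathcal R$. Replace the pure part of $\alpha$ by the indicator of this enlarged set. No penalty in (2) increases. Each pure candidate costs $\lambda>0$, so by optimality the pure weight was at most $|\mathcal R|+k$. ∎

The total weight is the expected number of prototypes after rounding. So (6) follows from the next claim.

**Claim 6.** *There is such a set with $E(|\mathcal R|+k)\le C(nh+\epsilon^{-p})$.*

*Proof.* We keep the units of Appendix A. Every training point of depth at least one, with its own label, is a pure candidate. Put a maximal 1-separated subset of these points into $\mathcal R$. It has size $O(\epsilon^{-p})$ and covers them all.

For each $j\ge0$ with $s_j=2^j\bar h<1$, also include those of the first $n_j=\lceil n2^{-5j/4}\rceil$ training points whose depth lies in $[1,1+2s_j)$. By Kneser (1951), the function $t\mapsto t^{-p}|\{x:\operatorname{dist}(x,\Gamma)<t\}|$ is nonincreasing for compact $\Gamma$. With (S3), this shell has probability at most $C2^jh$. The expected number of added points is at most $C\sum_jn_j2^jh\le C(nh+1)$.

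By (15), a training point of depth $t\in[s_j,2s_j)$ with $t<1$ is covered if one of the first $n_j$ points lies in the cylinder $T_t$ at its nearest boundary point. Such a point automatically has depth in $[1,1+t)$. Since $n\mu(T_t)\ge cV(s_j)\ge c2^{3j/2}$, this fails with conditional probability at most
$$(1-\mu(T_t))^{n_j-1}\le C\exp(-c2^{j/4}).$$
Counting all points of depth below $\bar h$ as uncovered,
$$Ek\le Cnh\Big(1+\sum_j2^je^{-c2^{j/4}}\Big)\le Cnh.\qquad∎$$

## Appendix C. Proof of Proposition 3

Take the uniform density and a central ball of radius $1/4$. Choose $J\asymp d^{-(p-1)}$ disjoint congruent outward bumps on its surface, by rescaling a fixed smooth profile to width $d$ and height $d^\gamma$. For $\sigma\in\{0,1\}^J$, let class 2 be the ball together with the bumps selected by $\sigma$. These distributions satisfy (S1)–(S3) with uniform constants. Each bump has volume of order $d^{p-1+\gamma}$.

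Let $d=d_1n^{-1/(p-1+\gamma)}$. Each bump then contains no training point with probability bounded below. For uniformly random $\sigma$, the class of an empty bump is a fair coin given the data. So every classifier has average expected error at least $cJd^{p-1+\gamma}\asymp d^\gamma$.

Now suppose a rule attains this rate with at most $k$ prototypes in expectation. Take $d_1$ large. By Markov's inequality, each $\sigma$ has a classifier with at most $3k$ prototypes whose error is at most $1/100$ of the total bump volume.

By averaging, we can choose one point in each bump so that, for half of the vectors $\sigma$, the classifier errs on at most $J/50$ of these points. The classifiers therefore produce at least $2^{J/2}$ labelings of the points, for large $J$.

A labeling is determined by the prototypes' classes and the signs of at most $9Jk^2$ quadratics in at most $3kp$ variables. By Warren's (1968) bound, $k'$ quadratics in $p'$ variables have at most $(Ck')^{p'}$ sign patterns. Hence $k\log(Jk)\ge cJ$, and $k\ge cJ/\log J$. ∎

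## Appendix D. Proof of Theorems 5 and 6

We use the distribution of Section 6. The "greedy case" has $q=0$, and the "exact case" has $q=\rho$. In both, label 2 has density at most $2\rho$ everywhere. Label 1 has density at most 2 everywhere, and at least $1/2$ outside $D$. Since $0<\lambda<1$, both procedures have two properties:

- **(P1)** A selected ball contains a strict majority of its own label.
- **(P2)** A training point with no other within distance $\epsilon$ is selected with its own label.

We choose $\theta$ small, then $\rho$ small, then $K_0$ large. Put $\epsilon_-=K_0n^{-1/p}$. Each event below is uniform over the stated range of radii.

### D.1 Large and small radii

Let $\epsilon>1/50$. Every ball of radius $\epsilon$ centered in $\Omega$ has volume at least $|D|$ in $\Omega\setminus D$. By the uniform law of large numbers, with probability tending to one every such ball holds at least $n|D|/4$ points of label 1, while the whole sample has at most $3\rho n$ points of label 2. For $\rho<|D|/12$, (P1) excludes all class-2 prototypes. The error is then at least $\mu(D)$.

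Let $\epsilon<\epsilon_-$. Choose $J\asymp n^{(p-1)/p}$ disjoint balls $B_{4\epsilon_-}(w_j)$ with $w_j\in\Gamma$. With probability at least $c$, the $j$th ball contains exactly one training point, which has label 1 and lies in $B_{\epsilon_-}(w_j)$. By (P1) and (P2), all of $B_{\epsilon_-}(w_j)$ is then assigned to class 1. This contributes error at least $c/n$.

Resampling one observation changes the number of such $j$ by at most two, and changes it with probability $O(J/n)$. By the Efron–Stein inequality, this number has variance $O(J)$. So with probability tending to one, the error is at least $cJ/n\asymp n^{-1/p}$.

### D.2 Intermediate radii

Call $w\in\Gamma$ *regular* if
$$|N_k(S)-EN_k(S)|\le\rho^2n\epsilon^p$$
for both labels $k$, all $\epsilon\in[\epsilon_-,1/50]$, and all $S\subset B_{6\epsilon}(w)$ that are Boolean combinations of at most four balls.

For a VC class of subsets of a set $B$, the expected supremum of these deviations is at most $C\sqrt{n\mu(B)}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By Markov's inequality, summed over dyadic radii, $w$ is irregular with probability at most $C\rho^{-2}K_0^{-p/2}\le1/10$. So with probability at least $4/5$, regular points make up at least half of the area of $\Gamma$.

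**Claim 7.** *If $w$ is regular and $\epsilon\in[\epsilon_-,1/50]$, the misclassified part of $B_{4\epsilon}(w)$ has $\mu$-measure at least $c\epsilon^p$.*

*Proof.* Put $m=n\epsilon^p$, so that $\rho m\ge1$, and rescale to $\epsilon=1$. Then $D$ has radius $R\ge1/2$. In this proof $c$ and $C$ depend only on $p$.

*Step 1: class-2 prototypes in $B_5(w)$ satisfy $|z-o|\le R-1+\theta/2$.* Otherwise $B_1(z)\setminus D$ contains a ball of radius $\theta/4$, which holds at least $c\theta^pm$ points of label 1. But $N_2(B_1(z))\le C\rho m$. For small $\rho$ this contradicts (P1).

*Step 2: some class-1 prototype in $B_2(w)$ has depth less than $1-\theta$.* Suppose not, and consider the layer
$$T=B_1(w)\cap\{R+\theta\le|x-o|<R+2\theta\}.$$
It has $N_1(T)\ge c\theta m$. A class-1 ball meeting $T$ is centered in $B_2(w)$ and has $|z-o|>R-1+\theta$. By our supposition it must then have $|z-o|\ge R+1-\theta$. So it meets $T$ only within a cap of height $3\theta$, and covers at most $C\theta^{3/2}m$ label-1 points of $T$.

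We will show that $C\log(1/\theta)$ class-1 prototypes cover all but $\theta^2m$ of these points. This gives
$$c\theta\le\theta^2+C\theta^{3/2}\log(1/\theta),$$
which is false for small $\theta$.

Let $\mathcal N$ be a maximal 1-separated set of training points in $B_3(w)$. It has at most $7^p$ elements. Their balls cover all training points in $B_3(w)$, and each costs at most $C\rho m$ as a class-1 candidate.

In the greedy case, suppose the largest available gain is at most $\Delta$, where $\Delta\ge\rho m$. Applying this to the candidates in $\mathcal N$ shows that at most $C_2\Delta$ label-1 points of $B_3(w)$ are uncovered. Consequently at most $2C_2$ class-1 selections centered in $B_2(w)$ have gain in $(\Delta/2,\Delta]$.

Every selection centered in $B_2(w)$ has gain at most $Cm$. Put $\Delta_0=\theta^2m/C_2$, which is at least $\rho m$ for small $\rho$. Then at most $C\log(1/\theta)$ of these class-1 selections have gain above $\Delta_0$. Once the largest gain has fallen to $\Delta_0$ or below, at most $\theta^2m$ label-1 points of $T$ are uncovered, as required.

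In the exact case, replace all class-1 prototypes in $B_2(w)$ by $\mathcal N$. This covers every label-1 point of $B_3(w)$ and uncovers no other point. By optimality, the removed costs plus the number of previously uncovered label-1 points of $B_3(w)$ total at most $C\rho m$.

A class-1 ball meeting $T$ has at least half its volume outside $D$, so the label noise makes it cost at least $c\rho m$. There are therefore at most $C$ such balls. They leave at most $C\rho m\le\theta^2m$ label-1 points of $T$ uncovered, as required.

*Step 3.* Take the prototype $z$ from Step 2 and a nearest boundary point $w'$. Then $|w'-z|<1-\theta$ and $|w'-w|<3$. By Step 1, every class-2 prototype is at distance at least $1-\theta/2$ from $w'$. So all of $B_{\theta/4}(w')$ is assigned to class 1, and this set contains a ball of radius $\theta/8$ inside $D$. ∎

Finally, integrate Claim 7 over the regular points of $\Gamma$. A given point belongs to $B_{4\epsilon}(w)$ only for $w$ in a set of area $O(\epsilon^{p-1})$. Hence $\operatorname{Err}(\hat c_\epsilon)\ge c\epsilon\ge cn^{-1/p}$ throughout the intermediate range. The three ranges together give (8) with probability at least $4/5-o(1)$. ∎
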